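# On the Finite-Time Shannon-Hartley and 2WT Theorems for Stationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—With unlimited observation time, the best signal for a band-limited Gaussian channel has a flat spectrum. For a finite window, the mutual information has been calculated for prescribed spectra, but the best spectrum has not been determined. In this paper, we maximize the finite-time mutual information over all stationary signals of bandwidth $W$ and given power, observed for $T$ seconds in additive white Gaussian noise. We first show that the optimal spectrum is unique and consists of finitely many tones. Then we fix the signal-to-noise ratio $\rho$ and let $WT$ grow. The maximum equals $WT\log(1+\rho)+\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1)$. Our main result is that, in this regime, the number of tones is $2WT+\Theta(\log^2 WT)$. Finally, we prove that all but $O(\log^2 WT)$ tones have, within any fixed tolerance, equal power and spacing $1/T$. Thus the optimal signal is asymptotically an orthogonal frequency-division multiplexing (OFDM) signal.

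## I. Introduction

Consider a channel with bandwidth $W$, signal power $P$, and additive white Gaussian noise (AWGN) of spectral density $n_0/2$. The Shannon-Hartley theorem [1] gives its capacity as $W\log(1+\rho)$, where $\rho=P/(n_0W)$. This formula rests on the $2WT$ theorem, by which a band-limited signal has about $2WT$ degrees of freedom in $T$ seconds, with a transition region of width $\Theta(\log WT)$ [2]. Both statements concern the limit $T\to\infty$.

Zhu, Zhang, Wan and Dai [3], [4] asked what replaces Shannon's formula when a stationary signal is observed only on $[0,T]$. They expressed the mutual information through Mercer eigenvalues. For an exponential autocorrelation at low power, they proved that it exceeds its long-run average. They proposed this quantity as a design objective, but kept the signal statistics fixed.

For a flat spectrum, the asymptotics of this mutual information follow from those of the sine-kernel determinant [5], [6]. Models that constrain the energy of finite-duration pulses are solved by water-filling over a fixed eigenbasis [7, Ch. 8], [8]. For stationary signals, however, the eigenfunctions change with the spectrum, and water-filling does not apply. We know of no earlier solution of this maximization problem.

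In this paper, the *finite-time capacity* means the maximum of the mutual information of [3] over stationary signals of bandwidth $W$ and power $P$ in AWGN. Our contributions are the following.

- We show that the optimal spectrum is unique and consists of a finite number $n>2WT$ of tones. For fixed $\rho$ and large $WT$, we determine the finite-time capacity up to a bounded term.
- For fixed $\rho$ and large $WT$, we prove that $n=2WT+\Theta(\log^2WT)$. The number $n$ is the exact dimension of the optimal signal, so this form of the $2WT$ theorem involves no accuracy threshold. Its correction is of larger order than the classical $\log WT$.
- In the same regime, we prove that almost all tones have the spacing and power of OFDM subcarriers, although no multicarrier structure is assumed.

Our optimality conditions and discreteness argument follow Kiefer and Wolfowitz [9] and Smith [10]. The difficult part is to count the tones. For Smith's amplitude-constrained scalar channel, mass points were bounded by zero counting in [11]. Their growth law was recently obtained in [12] from quadrature estimates and the value and derivative conditions at the mass points. We use conditions of the same type. Our kernel is oscillatory and long-ranged, however, and we need the second term of the count. We obtain it with Krein's continuous analogue of orthogonal polynomials [13].

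*Organization*: Section II formulates the problem and gives the capacity formula. Section III introduces the main tool, an equivalent continuous spectrum. Section IV determines the number and arrangement of the tones, and Section V concludes. The longer proofs are in the appendices.

*Notations*: Logarithms are natural; $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$; $z=x+\mathrm iy$; $w=e^{2\pi\mathrm iz}$; $F^*(z)=\overline{F(\bar z)}$; $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\rho$. The symbol $O_*(\cdot)$ describes $z\to\infty$ with all other parameters fixed. We fix a real even Schwartz function $\omega$ whose Fourier transform $\hat\omega$ equals $1$ near $0$ and vanishes outside $[-1/4,1/4]$.

## II. The Finite-Time Capacity

In this section, we first write the problem as a maximization over measures. Then we derive the optimality conditions and the capacity formula.

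### A. Problem Formulation

Let $X(t)$ be a real zero-mean stationary process whose spectral measure $S_X$ has mass $P$ and is supported in $[-W,W]$. The receiver observes $X$ in independent AWGN on $[0,T]$. For a given spectrum, a Gaussian signal is best, and

$$I(T)=\frac12\sum_i\log\Big(1+\frac{\lambda_i}{n_0/2}\Big),$$

where $\lambda_i$ are the Mercer eigenvalues of the autocorrelation [3], [7]. Let $I^\star(T)$ be the supremum over $S_X$.

We measure frequency in units of $1/T$ and put

$$L=2WT,\qquad \ell=L/2,\qquad B=[-\ell,\ell],\qquad \delta(x)=\big||x|-\ell\big|.$$

Let $e_x(t)=e^{2\pi\mathrm ixt}\in\mathcal L^2([-\frac12,\frac12])$. The rescaled measure $\mu=(2T/n_0)S_X$ has mass $\rho L$ on $B$, and

$$I(T)=\tfrac12J(\mu),\qquad J(\mu)=\log\det(1+A_\mu),\qquad A_\mu=\int\langle\cdot,e_x\rangle e_x\,d\mu(x).\tag{1}$$

We maximize $J$ over all positive measures of this mass on $B$. The maximizer will be even, so it corresponds to a real signal. A *tone* is an atom of the two-sided spectrum. The number of tones equals the number of nonzero Mercer eigenvalues.

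### B. Optimality Conditions

The functional $J$ is weakly continuous, so a maximizer exists. It is strictly concave in $A_\mu$. The kernel of $A_\mu$ determines the entire function $\hat\mu$ on $(-1,1)$, and hence determines $\mu$. Thus the maximizer is unique, and by reflection it is even.

From now on, $\mu$ denotes this maximizer and $A=A_\mu$. Define

$$K(z,z')=\langle(1+A)^{-1}e_z,e_{\bar z'}\rangle,\qquad k(z)=K(z,z),\qquad \lambda=\max_Bk,\qquad g=\lambda-k.$$

The derivative of $J$ in the direction $\nu$ is $\int k\,d\nu$. Therefore

$$g\ge0\ \text{ on }B,\qquad g=0\ \text{ on }\operatorname{supp}\mu.\tag{2}$$

The function $g$ is entire of exponential type at most $2\pi$, and $|g|\le1$ on $\mathbb R$. Hence $|g(z)|\le e^{2\pi|y|}$.

**Lemma 1 (Discreteness and local bounds).** *We have $\mu=\sum_{j=1}^np_j\delta_{x_j}$ with $p_j>0$ and $x_1<\dots<x_n$. Every unit interval has mass at most $C$, $\|A\|\le C$, and $k\ge c$ on $\mathbb R$. If $L\ge1$, then $\lambda\le1-c$, and every point of $B$ is within distance $C$ of an atom.*

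*Proof:* Put $u(x)=\langle Ae_x,e_x\rangle=\int\operatorname{sinc}^2(x-x')\,d\mu(x')$. Then

$$(1+u)^{-1}\le k\le1,\qquad 1-k\le u.\tag{3}$$

Since $\int_{\mathbb R}u=\rho L$, averaging over $B$ and using Jensen's inequality gives $\lambda\ge1/(1+\rho)$.

For $x\in\operatorname{supp}\mu$, we have $|K(x,x')-\lambda|\le\pi|x-x'|$ and

$$\int|K(x,x')|^2d\mu(x')=\langle A(1+A)^{-2}e_x,e_x\rangle\le1.$$

So the mass within distance $\lambda/(2\pi)$ of $x$ is at most $4/\lambda^2$. This bounds the mass of unit intervals. Consequently,

$$\langle Af,f\rangle=\int|\hat f|^2d\mu\le C\int(|\hat f|^2+|\hat f'|^2)\,dx\le C\|f\|^2,$$

and $k\ge1/(1+\|A\|)\ge c$.

By (2), $(1-\lambda)\rho L=\operatorname{tr}A^2(1+A)^{-1}>0$. Since $k(x)\to1$ at infinity, $g\not\equiv0$, and the support is finite.

For $L\ge1$, split $B$ into intervals of length at most $1/2$. The Cauchy-Schwarz inequality gives $\operatorname{tr}A^2=\iint\operatorname{sinc}^2(x-x')\,d\mu\,d\mu\ge cL$, so $\lambda\le1-c$. Finally, (3) gives $u\ge1-\lambda$ on $B$, whereas $u\le C/d$ at distance $d\ge1$ from the support. ∎

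### C. Finite-Time Shannon-Hartley Formula

**Theorem 1 (Stationary band-limited source, AWGN).** *For all $W,T,P,n_0>0$, the optimal spectrum is unique and consists of a finite number $n>2WT$ of tones, and $I^\star(T)>WT\log(1+\rho)$. For fixed $\rho$, as $WT\to\infty$,*

$$I^\star(T)=WT\log(1+\rho)+\frac{\log^2(1+\rho)}{4\pi^2}\log(WT)+O(1).\tag{4}$$

*Proof:* Let $\mu_0=\rho\mathbb 1_B\,dx$ be the flat spectrum. Then $A_{\mu_0}=\rho S$, where $S$ has kernel $L\operatorname{sinc}(L(t-t'))$, $0\le S\le1$, and $\operatorname{tr}S=L$. Concavity of the logarithm and uniqueness of the maximizer give

$$n\log(1+\rho L/n)\ge J(\mu)>J(\mu_0)\ge L\log(1+\rho).\tag{5}$$

The left side increases with $n$, so $n>L$. Formula (4) is proved in Appendix A. ∎

*Remark 1:* The expansion (4) is known for the flat spectrum [5], [6]. The new part is the converse, which says that no admissible spectrum gains more than $O(1)$. Since the flat spectrum has infinite rank, approximate optimality cannot bound $n$ from above. We must use the exact conditions (2).

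## III. An Equivalent Continuous Spectrum

In this section, we first construct a signed density $\sigma$ that cannot be distinguished from $\mu$ within the window. Then we show that optimality makes $\sigma$ nearly rectangular.

### A. The Krein Function

Define $\mathcal MF(z)=\sum_jp_j\operatorname{sinc}(z-x_j)F(x_j)$ on entire functions. The matrix $(\operatorname{sinc}(x_j-x_l))$ is positive definite, so $1+\mathcal M$ is invertible. The resolvent identity gives $(1+\mathcal M)K(\cdot,z')=\operatorname{sinc}(\cdot-z')$. It follows that $K$ is symmetric, that $1-k=O_*(e^{2\pi|y|}|z|^{-2})$, and that

$$(1+\mathcal M)^{-1}F=F-\sum_jp_jK(\cdot,x_j)F(x_j).$$

Put $E=(1+\mathcal M)^{-1}e^{-\mathrm i\pi z}$. For complex $|\beta|<1$, let

$$E_\beta=\frac{E+\beta E^*}{\sqrt{1-|\beta|^2}},\qquad \Phi_\beta=e^{\mathrm i\pi z}E_\beta.$$

Expanding the sinc functions into exponentials gives $\Phi_\beta=a_\beta+b_\beta w$, where

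$$a_\beta=\frac1{\sqrt{1-|\beta|^2}}+\sum_j\frac{p_j\Phi_\beta(x_j)}{2\pi\mathrm i(z-x_j)},\qquad
b_\beta=\frac\beta{\sqrt{1-|\beta|^2}}-\sum_j\frac{p_j\Phi_\beta(x_j)e^{-2\pi\mathrm ix_j}}{2\pi\mathrm i(z-x_j)}.\tag{6}$$

We also define

$$Z_\beta=b_\beta w/\Phi_\beta,\qquad q_\beta=\Phi_\beta'/\Phi_\beta,\qquad v_\beta=-\log|\Phi_\beta|^2,\qquad \sigma_\beta=e^{v_\beta}-1.$$

The last two functions are taken on $\mathbb R$. We omit the subscript when $\beta=0$.

Identities of the following kind are classical for Krein systems [13] and integrable kernels [14]. We prove them in the form needed here.

**Lemma 2 (Equivalent spectrum).** *The function $\Phi_\beta$ has no zeros in $y\ge0$, and $|E_\beta^*|\le|E_\beta|$ there. On $\mathbb R$,*

$$k=-\tfrac1\pi\operatorname{Im}(E_\beta'\overline{E_\beta})=e^{-v_\beta}\big(1-\tfrac1\pi\operatorname{Im}q_\beta\big).\tag{7}$$

*The residue of $Z_\beta$ at $x_j$ is $\mathrm ip_j/(2\pi)$. At all other real points,*

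$$|a_\beta|^2-|b_\beta|^2=1,\qquad 2\operatorname{Re}Z_\beta=-\sigma_\beta.\tag{8}$$

*If $F$ is entire, real on $\mathbb R$, and $O_*(e^{2\pi|y|}|z|^{-2})$, then*

$$\int F\,d\mu=\int F\sigma_\beta\,dx.\tag{9}$$

*For $\beta=0$, the factor $|z|^{-2}$ may be replaced by $|z|^{-1}$. For every bounded interval $\mathcal I$, uniformly in $\beta$,*

$$\Big|\mu(\mathcal I)-\int_{\mathcal I}\sigma_\beta\,dx\Big|\le C.\tag{10}$$

*Proof:* Applying $1+\mathcal M$ to $(z-z')K(z,z')$ gives

$$\frac{\sin\pi(z-z')}\pi-\sum_jp_j\frac{\sin\pi(z-x_j)}\pi K(x_j,z')=\frac{e^{\mathrm i\pi z}E(z')-e^{-\mathrm i\pi z}E^*(z')}{2\pi\mathrm i}.$$

Hence

$$2\pi\mathrm i(z-z')K(z,z')=E^*(z)E(z')-E(z)E^*(z').\tag{11}$$

The right side is unchanged when $E$ is replaced by $E_\beta$. Since $K(z,\bar z)>0$, we obtain $|E_\beta^*|<|E_\beta|$ for $y>0$. Letting $z'\to z$ excludes real zeros and gives (7).

Next, $a_\beta a_\beta^*-b_\beta b_\beta^*=a_\beta\Phi_\beta^*+a_\beta^*\Phi_\beta-\Phi_\beta\Phi_\beta^*$. By (6), the residues on the right cancel. The left side is thus a rational function without poles that tends to $1$. This proves the first identity in (8). The second identity and the residues follow from $Z_\beta=1-a_\beta/\Phi_\beta$.

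In the upper half-plane, $FZ_\beta=O_*(|z|^{-2})$. Cauchy's theorem, with indentations above the poles, gives $\mathrm{p.v.}\!\int FZ_\beta\,dx+\frac12\int F\,d\mu=0$. Its real part is (9).

Taking translates of $\operatorname{sinc}^2$ in (9) shows that $1+\sigma_\beta>0$ has integral at most $C$ over unit intervals. Taking $F=\omega*\mathbb 1_{\mathcal I}$ then gives (10), because $F-\mathbb 1_{\mathcal I}$ decays rapidly away from the endpoints of $\mathcal I$. ∎

### B. Uniform Estimates for the Optimal Spectrum

From now on, $L$ exceeds a sufficiently large constant depending on $\rho$.

**Lemma 3 (The equivalent spectrum is nearly rectangular).** *There is $R\ge2$, depending only on $\rho$, such that the following hold.*

1. *$c\le|\Phi|\le C$ in $y\ge0$, and $\|\sigma-(\lambda^{-1}-1)\mathbb 1_B\|_{\mathcal L^2(\mathbb R)}\le C$.*
2. *$\sigma\ge c$ on $|x|\le\ell-R$, and $g(\ell+R)\le-c$.*
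3. *$\int_{|x|\ge\ell+1}|b|^2dx\le C$.*
4. *At $z=\ell+re^{\mathrm i\theta}$ with $r\ge1$ and $|\theta|\le3\pi/4$, the functions $a,b,a',b'$ are bounded by $C$. If $r\ge R$ and $0\le\theta\le\pi/8$, then $|a|\ge c$.*

*Proof:* See Appendix B. ∎

Since $\mu$ is even, each of $E,\Phi,a,b,Z,g$ satisfies $F(-\bar z)=\overline{F(z)}$. Every estimate at the right band edge therefore has a mirror image at the left edge.

## IV. The Number and Arrangement of the Tones

In this section, we first state the main theorem. Then we derive the OFDM structure and a consequence for sampling.

### A. Finite-Time 2WT Theorem

**Theorem 2 (Number of tones).** *Fix $\rho>0$. There are $C$ and $L_0$, depending only on $\rho$, such that for $L=2WT\ge L_0$ the number of tones of the optimal spectrum satisfies*

$$\frac{\log^2L}{4\pi^2}-C\log L\ \le\ n-2WT\ \le\ C\log^2L.\tag{12}$$

*Proof:* See Appendix C for the lower bound and Appendix D for the upper bound. ∎

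*Remark 2:* The lower bound explains the squared logarithm. Inside the band, $Z$ turns once around the origin for each tone, and $|Z|$ is bounded below. Outside the band, $Z$ is square-integrable, so at distance $d$ it is typically at most of order $d^{-1/2}$. By the relation between the gain and phase of an analytic function, the octave at distance $d$ forces at least $c\log d$ extra turns. Summing over octaves gives $\log^2L$.

### B. Emergence of OFDM

**Theorem 3 (Spacing and power).** *Under the assumptions of Theorem 2, let the optimal tones have frequencies $f_1<\dots<f_n$ and powers $P_1,\dots,P_n$. Then*

$$\sum_{j=1}^n\Big(\frac{P_j}{P/(2WT)}-1\Big)^2+\sum_{j=1}^{n-1}\big(T(f_{j+1}-f_j)-1\big)^2\le C\log^2L.\tag{13}$$

*In particular, all but $C\varepsilon^{-2}\log^2L$ powers and spacings are within relative error $\varepsilon$ of $P/(2WT)$ and $1/T$.*

*Proof:* The matrix $\mathbf G=(\sqrt{p_jp_l}\operatorname{sinc}(x_j-x_l))$ has the same nonzero eigenvalues $\gamma_i\le C$ as $A$. Sum the inequality

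$$\log(1+\gamma_i)\le\log(1+\rho)+\frac{\gamma_i-\rho}{1+\rho}-c(\gamma_i-\rho)^2$$

over $i$, and use $\sum\gamma_i=\rho L$, (5) and (12). We obtain

$$\sum_j(p_j-\rho)^2+\sum_{j\ne l}p_jp_l\operatorname{sinc}^2(x_j-x_l)=\|\mathbf G-\rho\|_{\rm HS}^2\le C\log^2L.\tag{14}$$

This bounds the first sum in (13). It also shows that only $O(\log^2L)$ masses are below $\rho/2$.

Put $h_j=x_{j+1}-x_j$. On $[0,7/4]$ we have $\operatorname{sinc}^2h\ge c(h-1)^2$. By (14), the gaps $h_j\le7/4$ contribute $O(\log^2L)$ to the second sum.

For the longer gaps, take

$$F(x)=\frac{(9/16-x^2)\cos^2\pi x}{(1/4-x^2)^2}.$$

Then $F\le0$ for $|x|\ge3/4$, and Poisson summation at the half-integers gives $\int F=5\pi^2/8$. By (9), $F*\mu=F*\sigma$. By Lemma 3, this function is within $\mathcal L^2$ distance $C$ of $(5\pi^2/8)(\lambda^{-1}-1)\mathbb 1_B$. Each gap longer than $7/4$ contains an interval of length $1/4$ on which $F*\mu\le0$. Hence there are $O(1)$ such gaps, and Lemma 1 bounds their lengths. ∎

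### C. Relation to the Sampling Principle

Exchanging time and frequency gives a statement about samples. Let $X$ be Gaussian with autocorrelation $\operatorname{sinc}(2Wt)$. Suppose that we may take any number of observations $\sqrt{p_j}X(t_j)+N_j$ at distinct instants in $[0,T]$. The $N_j$ are independent standard Gaussian noises, and the total precision is $\sum p_j=2WT\rho$.

With $x_j=2Wt_j-\ell$, the mutual information is $\frac12\log\det(1+\mathbf G)$, which is again (1). Therefore a unique best sampling scheme exists, although the number of samples is unrestricted. For fixed $\rho$ and large $WT$, it takes $2WT+\Theta(\log^2WT)$ samples. Almost all of their spacings are close to the Nyquist interval $1/(2W)$.

## V. Conclusions

We maximized the finite-time mutual information over stationary band-limited signals in AWGN. At fixed signal-to-noise ratio and large $WT$, the maximum exceeds the Shannon-Hartley value by an explicit logarithmic term. The unique optimal spectrum has $2WT+\Theta(\log^2WT)$ tones, almost all arranged as in OFDM.

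The order of the excess in (12) is sharp, but the two constants do not match. We conjecture that $1/(4\pi^2)$ is the exact constant. Our results concern mutual information, and the error probability of codes confined to one window is a separate question.

## Appendix A: Proof of Formula (4)

We use the sine-kernel asymptotics of Basor and Widom [5]; see also [6]. For fixed $\rho>0$,

$$\log\det(1+\rho S)=L\log(1+\rho)+\frac{\log^2(1+\rho)}{2\pi^2}\log L+O(1).$$

It remains to prove $J(\mu)\le J(\mu_0)+C$.

Put $\nu=\mu-\mu_0$ and $k_0(x)=\langle(1+\rho S)^{-1}e_x,e_x\rangle$. Both $A$ and $\rho S$ have bounded norm, so Taylor's formula gives

$$J(\mu)\le J(\mu_0)+\int k_0\,d\nu-c\|A_\nu\|_{\rm HS}^2,\qquad \|A_\nu\|_{\rm HS}^2=\int_{-1}^1(1-|t|)|\hat\nu(t)|^2dt.\tag{15}$$

Let $Q=1-(1+\rho S)^{-1}$, with kernel $Q(t,t')$. Its commutator with multiplication by $t$ is

$$[t,Q]=(1+\rho S)^{-1}[t,\rho S](1+\rho S)^{-1}.$$

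The kernel of $[t,\rho S]$ is bounded by $\rho/\pi$, so $\|[t,Q]\|_{\rm HS}\le C$. Hence the operator $Q_1$ with kernel $(1-\hat\omega(t-t'))Q(t,t')$ satisfies $\|Q_1\|_{\rm HS}\le C$. Thus

$$\Big|\int(k_0-\omega*k_0)\,d\nu\Big|=|\operatorname{tr}Q_1A_\nu|\le C\|A_\nu\|_{\rm HS}.$$

Next put $h=k_0-1/(1+\rho)$. Since $0\le S\le1$,

$$0\le h(x)\le\langle(1-S)e_x,e_x\rangle=\int_{B^c}\operatorname{sinc}^2(x-x')\,dx'.$$

So $\omega*h$ is bounded on $\mathbb R$ and is $O(1/(1+\delta))$ on $B$.

Let $\zeta=\omega*\mathbb 1_B$, so that $|\zeta-\mathbb 1_B|\le C(1+\delta)^{-2}$. The product $\zeta\cdot(\omega*h)$ has bounded $\mathcal L^2$ norm and spectrum in $[-\frac12,\frac12]$. By the second formula in (15), its integral against $\nu$ is at most $C\|A_\nu\|_{\rm HS}$. The integral of $(1-\zeta)(\omega*h)$ is $O(1)$ by Lemma 1.

Since $\nu(B)=0$, we conclude that $\int k_0\,d\nu\le C+C\|A_\nu\|_{\rm HS}$. Substitution in (15) completes the proof. ∎

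## Appendix B: Proof of Lemma 3

Define

$$V(t)=e^t-1-t,\qquad U(t)=V(t+\log\lambda),\qquad \Pi_0=U(0),\qquad \Pi=\mu(\{\ell\})k'(\ell).$$

Both $U$ and $V$ are nonnegative, and

$$U(v_\beta)=V(v_\beta)-(1-\lambda)\sigma_\beta+\Pi_0.\tag{16}$$

Since $v_\beta'=-2\operatorname{Re}q_\beta$, equation (7) gives

$$(1-k)\sigma_\beta'=V(v_\beta)'-\tfrac1\pi\operatorname{Im}q_\beta^2,\qquad g\sigma_\beta'=U(v_\beta)'-\tfrac1\pi\operatorname{Im}q_\beta^2.\tag{17}$$

By (2), $g=g'=0$ and $g''\ge0$ at interior atoms. Integrals over $\mathbb R$ below are limits over symmetric intervals.

*Step 1: A global identity.* Apply (9) with $\beta=0$ and $F=(z(1-k))'$. The left side is $(1-\lambda)\rho L-L\Pi$. By (17) and two integrations by parts, the right side is

$$\int V(v)\,dx+\frac1\pi\operatorname{Im}\int xq^2dx.$$

The last integral vanishes by Cauchy's theorem, since $zq^2=O_*(|w|^2|z|^{-1}+|z|^{-3})$ in $y\ge0$. Using (16), and $\int_B\sigma=\rho L+O(1)$ from (10), we obtain

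$$\int_BU(v)\,dx+\int_{B^c}V(v)\,dx=L(\Pi_0-\Pi)+O(1).\tag{18}$$

In particular, $\Pi\le C$.

*Step 2: An inequality at each atom.* Let $\xi$ be an interior atom, and choose

$$\beta=-\frac{E'(\xi)+\mathrm i\pi E(\xi)}{E^{*\prime}(\xi)+\mathrm i\pi E^*(\xi)}.$$

By (7), $|E'-\mathrm i\pi E|^2-|E'+\mathrm i\pi E|^2=4\pi^2k$ on $\mathbb R$. Thus $\beta$ is well defined, and

$$1-|\beta|^2=\frac{4\pi^2\lambda}{|E'(\xi)-\mathrm i\pi E(\xi)|^2}>0.\tag{19}$$

This choice gives $q_\beta(\xi)=0$. Then (7) gives $v_\beta(\xi)=-\log\lambda$, so $U(v_\beta)$ vanishes at least to second order at $\xi$.

Apply (9) with $F=(g/(z-\xi))'$. The left side is

$$\tfrac12\mu(\{\xi\})g''(\xi)-\frac{\Pi L}{\ell^2-\xi^2}.$$

Cauchy's theorem gives $\int q_\beta^2/(x-\xi)\,dx=0$, with the same decay as in Step 1. By (17), the right side of (9) is therefore $-\int U(v_\beta)(x-\xi)^{-2}dx$. Hence

$$\int_{\mathbb R}\frac{U(v_\beta(x))}{(x-\xi)^2}\,dx\le\frac{\Pi L}{\ell^2-\xi^2}.\tag{20}$$

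*Step 3: Proof of item 1.* By Lemma 1, we can choose $|\xi|\le C$. By (10) and integration by parts, $\int_{B^c}\sigma_\beta(x-\xi)^{-2}dx=O(L^{-2})$. Restricting the integral in (20) to $B^c$ and using (16) gives

$$(\Pi_0-\Pi)\frac{L}{\ell^2-\xi^2}\le CL^{-2}.$$

So $\Pi_0-\Pi\le C/L$, and (18) becomes

$$\int_BU(v)\,dx+\int_{B^c}V(v)\,dx\le C.\tag{21}$$

It follows that $|v|$ has integral at most $C$ over every unit interval.

For each $L$, the function $\log|\Phi|$ is bounded and harmonic in $y>0$. It is therefore the Poisson integral of $-v/2$. Also, $|E(\bar z)|\le|E(z)|=e^{\pi y}|\Phi(z)|$ for $y\ge0$. So the area mean of $\log^+|E|$ is at most $C$ on every unit disc centered in $|y|\le1$.

Subharmonicity gives $|E|\le C$ in this strip, and hence $|E'|\le C$ on $\mathbb R$. By (7) and $k\ge c$, also $|E|\ge c$ on $\mathbb R$. Thus $|v|\le C$, and item 1 follows from the Poisson formula and (21).

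*Step 4: Proof of item 2.* Consider any sequence of values of $L$ and atoms $\xi$ with $\delta(\xi)\to\infty$. By item 1 and (19), $1-|\beta|^2\ge c$. Therefore

$$\Phi_\beta=\Phi\cdot\frac{1+\beta E^*/E}{\sqrt{1-|\beta|^2}}$$

has modulus between $c$ and $C$ in $y\ge0$.

Since $|E(z)|\le Ce^{\pi|y|}$, we can pass to a subsequence on which $\lambda$, $\beta$, $E(\xi+\cdot)$ and $\Phi_\beta(\xi+\cdot)$ converge, the functions locally uniformly. The right side of (20) tends to zero. Hence the limit of $\Phi_\beta(\xi+\cdot)$ has constant modulus on $\mathbb R$. Its log-modulus is bounded and harmonic in $y>0$, so this limit is constant.

Now $E=(E_\beta-\beta E_\beta^*)/\sqrt{1-|\beta|^2}$. Thus the limit of $\sigma(\xi+\cdot)-(\lambda^{-1}-1)$ is periodic. By item 1 it is also square-integrable, so it is zero.

Every point of $B$ is within $C$ of an atom. Consequently $\sigma(x)-(\lambda^{-1}-1)\to0$ as $\delta(x)\to\infty$ in $B$, uniformly in $L$. Since $\lambda\le1-c$, the first assertion of item 2 holds for large $R$. The second follows from (3), which gives $1-k(\ell+R)\le C/R$.

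*Step 5: Proof of items 3 and 4.* By (6), Lemma 1 and item 1,

$$|a'|+|b'|\le C(\Delta^{-1}+\Delta^{-2}),\qquad \Delta=\operatorname{dist}(z,B).\tag{22}$$

For $x\ge\ell+1$ and $t\in[x,x+1]$, it follows that

$$\Phi(t)=a(x)+b(x)e^{2\pi\mathrm it}+O(1/\delta(x)).$$

Taking Fourier coefficients, first of $\Phi$ and then of $|\Phi|^2$, gives $|a(x)|+|b(x)|\le C$ and

$$\overline{a(x)}b(x)=\int_x^{x+1}(|\Phi(t)|^2-1)e^{-2\pi\mathrm it}dt+O(1/\delta(x)).$$

Since $|a(x)|\ge1$ by (8), item 3 follows from item 1.

By (22), $|b|\ge|b(x)|/2$ on an interval of length $c|b(x)|\delta(x)$ to the right of $x$. Item 3 then gives $|b(x)|\le C\delta(x)^{-1/3}$. Integrating (22) along circles centered at $\ell$ gives $|a|\le C$ and $|b|\le C(r^{-1/3}+|\theta|)$ for $|\theta|\le3\pi/4$.

For $0\le\theta\le\pi/8$, we have $|w|\le e^{-cr\theta}$, so $|bw|\le Cr^{-1/3}$. After enlarging $R$, we obtain $|a|\ge|\Phi|-|bw|\ge c$ for $r\ge R$. ∎

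## Appendix C: Proof of the Lower Bound in Theorem 2

Choose a smooth even function $0\le\chi\le1$, equal to $1$ on $|x|\le\ell-R-1$, supported in $|x|<\ell-R$, and with $|\chi'|+|\chi''|\le C$. Put

$$\Lambda(x)=\frac1{2\pi^2}\,\mathrm{p.v.}\!\int\frac{\chi(x)-\chi(t)}{(x-t)^2}\,dt.$$

On the support of $\chi$, equation (8) and Lemma 3 give $\operatorname{Re}Z\le-c$ between the poles. Near a pole, $Z\sim\mathrm ip_j/(2\pi(z-x_j))$. Thus, along $\mathbb R+\mathrm i0$, the argument of $Z$ increases by $\pi$ at each pole. Between consecutive poles, $Z$ crosses the left half-plane and its argument gains another $\pi$. Up to an additive constant and a bounded error, $\arg Z/(2\pi)$ is the counting function of the atoms. Hence

$$\frac1{2\pi}\int\chi\,d\arg Z=\sum_j\chi(x_j)+O(1)\le n+C.$$

If $\log|f|$ is the Poisson integral of its boundary values, the Cauchy-Riemann equations give

$$\frac1{2\pi}\int\chi\,d\arg f=\int\Lambda\log|f|\,dx.$$

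This applies to $\Phi$, and to $z-z_0$ when $\operatorname{Im}z_0\le0$. When $\operatorname{Im}z_0>0$, the left side for $z-z_0$ is at least the right side, because a Blaschke factor has increasing argument. The rational function $b$ has only real poles. Factoring $Z=wb/\Phi$ therefore yields

$$n\ge L-C+\int_{\mathbb R}\Lambda\log|Z|\,dx.\tag{23}$$

We estimate the integral in three regions.

*Inside the band.* For $|x|\le\ell-R-1$, we have $0\le\Lambda\le C/\delta$ and $|Z|\ge c$. The contribution is at least $-C\log L$.

*Near the edges.* For $\ell-R-1\le|x|\le\ell+1$, we have $|\Lambda|\le C$. Where $\Lambda>0$, also $\chi>0$, so $|Z|\ge c$. It remains to bound the integral of $\log^+|b|$.

At the right edge, split the sum in (6) at $x_j=\ell-R-2$. The nearby poles form the Cauchy transform of a measure of total variation at most $C$. By Kolmogorov's weak-type inequality [15], this part exceeds $t$ in modulus on a set of measure at most $C/t$. The remaining part is bounded at $\ell+1$ and has bounded derivative in this region. Thus $\int\log^+|b|\le C$, and the contribution is at least $-C$.

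*Outside the band.* For $|x|\ge\ell+1$, we have $|Z|\le C|b|\le C$ and

$$0\le-\Lambda\le C\min\Big(\frac1\delta,\frac L{\delta^2}\Big),\qquad -\Lambda\ge\frac1{2\pi^2\delta}-\frac C{\delta^2}-\frac CL.$$

The range $\delta\ge L$ contributes at least $-C$. For $1\le\delta\le L$, use

$$-\log|Z|\ge\tfrac12\log\delta-\tfrac12\delta|Z|^2.$$

By item 3 of Lemma 3, the two sides of the band together contribute at least

$$2\int_1^L\frac{\log\delta}{4\pi^2\delta}\,d\delta-C\log L-C\int_{|x|\ge\ell+1}|b|^2dx\ \ge\ \frac{\log^2L}{4\pi^2}-C\log L.$$

Substitution in (23) proves the lower bound. ∎

## Appendix D: Proof of the Upper Bound in Theorem 2

By (2), $g$ has at least $2n-2$ zeros in $B$, counted with multiplicity. A function of type $2\pi$ can have many more than $2L$ zeros there if it is very small. We first exclude this possibility, and then count the zeros.

For $R\le d\le\ell/4$, define

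$$\mathcal D_d=\{|z-\ell-\mathrm id|\le d/2\},\qquad M(d)=\max_{\mathcal D_d}|gw|.$$

*Step 1: The non-oscillating part of $gZ$.* The product $gZ$ is analytic in $y\ge0$, since $g$ cancels the poles. Put $\Psi=e^{\mathrm i\pi z}E^*=b^*+a^*w$. By (11),

$$kw=\frac{\Psi'\Phi-\Phi'\Psi}{2\pi\mathrm i}.$$

Let $\Sigma=\{\ell+R+te^{\mathrm i\theta}:t\ge0,\ 0\le\theta\le\pi/8\}$. Item 4 of Lemma 3 shows that, in $\Sigma$,

$$gZ=H+O(|w|),\qquad H=\frac{\mathrm i}{2\pi}\,b\Big(b^{*\prime}-b^*\frac{a'}a\Big).\tag{24}$$

Throughout $y\ge0$, we also have $H=O_*(|z|^{-3})$ and $gZ-H=O_*(|w|)$. On the real axis, $|a|^2=1+|b|^2$ gives

$$\operatorname{Im}H=\frac1{2\pi}(\log|a|)',\qquad \log|a|\ge0.\tag{25}$$

*Step 2: A weighted contour integral.* Let $m\ge1$ be an integer, put $s=2m+\frac12$, and suppose $L\ge s$. Define

$$\tau=\frac{\ell^2-z^2}L,\qquad \psi=\sqrt\tau\,\Big(\frac{\tau^2}{1+\tau^2/d^2}\Big)^m,$$

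with the principal root in $y>0$. On $B$, the weight $\psi$ is nonnegative, and $\psi\ge(\delta/4)^s$ when $\delta\le d$. On $x>\ell$, its boundary value is $-\mathrm i|\psi|$, and $|\psi|$ increases. Also $\psi=O_*(|z|)$. In $\Sigma$ we have $\operatorname{Re}\tau^2\ge0$, so $\psi$ has no poles there and $|\psi|\le|\tau|^s$.

Integrate $\psi gZ$ along $[-\ell-R,\ell+R]$, the ray $\Gamma=\ell+R+e^{\mathrm i\pi/8}[0,\infty)$, and the mirror image of $\Gamma$, from left to right. The contour can be closed above, since the integrand decays on the closing arc.

The enclosed poles are $z_d=\sqrt{\ell^2+\mathrm iLd}$ and $-\bar z_d$. Taylor's formula gives $|z_d-\ell-\mathrm id|\le d^2/(2\ell)\le d/8$. On $\partial\mathcal D_d$, therefore, $|\tau\pm\mathrm id|\ge cd$ and $|\psi|\le(Cd)^s$. Lemma 3 gives $|gZ|\le CM(d)$ there. Hence the whole integral has modulus at most $(Cd)^{s+1}M(d)$.

We now bound the real part of each piece from above. All constants here are independent of $m$ and $d$.

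- On $|x|\le\ell-R$, equations (2) and (8) and Lemma 3 give $\operatorname{Re}(\psi gZ)=-\frac12\psi g\sigma\le-c\psi g\le0$.
- The part of the real segment with $\delta\le R$ contributes at most $C^s$. Inside $B$, this follows from $|\sigma|\le C$. Outside $B$, it follows from $|\psi|\le(2\delta)^s$ and $|Z|\le C/\delta$, a consequence of (22).
- At distance $t$ along $\Gamma$, we have $|w|\le e^{-2t}$. Since $L\ge s$, also $|\psi|\le(R+t)^se^{R+t}$. Thus the error term in (24) contributes at most $(Cs)^s$.
- The integral of $\psi H$ can be moved from $\Gamma$ to the real axis, because $a$ has no zeros in $\Sigma$. By (25), its real part is

$$\frac1{2\pi}\int_{\ell+R}^\infty|\psi|(\log|a|)'dx=-\frac{(|\psi|\log|a|)(\ell+R)}{2\pi}-\frac1{2\pi}\int_{\ell+R}^\infty|\psi|'\log|a|\,dx\le0.$$

There is no boundary term at infinity, since $\log|a|=O_*(x^{-2})$. The mirror ray contributes the complex conjugate of the integral along $\Gamma$.

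The half-integer power in $\psi$ has thus given the interior and exterior terms the same sign. Collecting the estimates, we find $C_1\ge1$, depending only on $\rho$, such that

$$\int_R^dt^sg(\ell-t)\,dt\le(C_1s)^s+(C_1d)^{s+1}M(d).\tag{26}$$

*Step 3: Some moment is large.* We claim that there is an integer $d_0>R$, depending only on $\rho$, with the following property. For every $L\ge8d_0$, some $1\le m\le d_0$ satisfies

$$\int_R^{d_0}t^sg(\ell-t)\,dt\ge2(C_1s)^s.\tag{27}$$

Otherwise, choose a violating $L$ for each $d_0$. Along a subsequence, $g(\ell-\cdot)$ converges locally uniformly to an entire function $g_\infty$ with $|g_\infty(z)|\le e^{2\pi|y|}$. It is nonnegative on $[0,\infty)$. It is not identically zero, since $g_\infty(-R)\le-c$.

By Fatou's lemma, $\int_R^\infty t^{2m}g_\infty\,dt\le C^{2m}(2m)!$ for all $m\ge1$. Summing the series of $\cosh$ gives $\int_R^\infty e^{\varepsilon t}g_\infty\,dt<\infty$ for some $\varepsilon>0$. Since $\log g_\infty\le e^{\varepsilon t}g_\infty-\varepsilon t$, it follows that

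$$\int_{\mathbb R}\frac{\log|g_\infty(t)|}{1+t^2}\,dt=-\infty.$$

But $g_\infty w$ is a nonzero bounded analytic function in the upper half-plane, so this integral is finite [15]. This contradiction proves the claim.

Combining (26) and (27) gives

$$M(d)\ge d^{-C},\qquad d_0\le d\le\ell/4.$$

Apply the Poisson inequality for $\log|gw|\le0$ at a point where $M(d)$ is attained. The Poisson kernel of that point is at least $c/d$ on $|x-\ell|\le4d$. Hence

$$\int_{|x-\ell|\le4d}\log\frac1{|g|}\,dx\le Cd\log d.$$

Summing over dyadic scales, and using evenness, we obtain

$$\int_{-\ell-R}^{\ell+R}\frac{\log(1/|g(x)|)}{1+\delta(x)}\,dx\le C\log^2L.\tag{28}$$

*Step 4: Counting the zeros.* Consider the disc $|z|<r$, where $r=\ell+R+1$. In the coordinate $x=r\tanh(u/2)$, its Green function on the real diameter is

$$\mathcal G(x,x')=\log\coth\frac{|u-u'|}2=2\sum_{j\ \rm odd}\frac{e^{-j|u-u'|}}j,\qquad \int_{\mathbb R}\mathcal G\,du=\frac{\pi^2}2.$$

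Let $\eta$ be the measure $du$ restricted to $|x|\le r-1$, together with unit masses at $\pm(r-1)$. For $x'\in B$, the series shows that each unit mass dominates the corresponding omitted tail. Thus

$$\int\mathcal G(x,x')\,d\eta(x)\ge\pi^2/2,\qquad x'\in B.\tag{29}$$

We have $\log|g|\le2\pi|y|$, and the Riesz measure of $2\pi|y|$ is $2\,dx$ on $\mathbb R$. The Poisson-Jensen formula therefore gives, for real $|x|<r$,

$$\sum_{x'\in B:\ g(x')=0}\mathcal G(x,x')\le2\int_{-r}^r\mathcal G(x,x')\,dx'+\log\frac1{|g(x)|},\tag{30}$$

where zeros are counted with multiplicity. Integrate (30) against $\eta$. By (29), the left side is at least $\pi^2(n-1)$.

For the first term on the right, the continuous part of $\eta$ contributes at most $2\pi^2r$. The two masses contribute $O(\log L)$, since $\mathcal G(r-1,r-t)\le\log\frac{t+1}{|t-1|}$.

For the second term, $du\le C\,dx/(1+\delta)$ on $|x|\le r-1$, and $|g(\pm(r-1))|\ge c$. By (28), this term contributes at most $C\log^2L$.

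Therefore $n\le2r+C\log^2L\le L+C\log^2L$, which completes the proof of Theorem 2. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[3] J. Zhu, Z. Zhang, Z. Wan, and L. Dai, "On finite-time mutual information," arXiv:2204.11254, 2022.

[4] J. Zhu, Z. Zhang, Z. Wan, and L. Dai, "Finite-time capacity: Making exceed-Shannon possible?" arXiv:2111.00444, 2021.

[5] E. Basor and H. Widom, "Toeplitz and Wiener-Hopf determinants with piecewise continuous symbols," *J. Funct. Anal.*, vol. 50, 1983.

[6] C. Charlier, "Large gap asymptotics for the generating function of the sine point process," arXiv:1906.11079, 2019.

[7] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[8] Y. J. D. Kim, "Faster-than-Nyquist signaling in the finite time-bandwidth product regime," arXiv:2312.01253, 2023.

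[9] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[10] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[11] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] L. Fan, J. Zou, J. Gao, and J. Wang, "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[13] S. A. Denisov, "Continuous analogs of polynomials orthogonal on the unit circle and Krein systems," *Int. Math. Res. Surv.*, 2006.

[14] A. R. Its, A. G. Izergin, V. E. Korepin, and N. A. Slavnov, "Differential equations for quantum correlation functions," *Int. J. Mod. Phys. B*, vol. 4, 1990.

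[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981, Chs. II–III.
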